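# Low-Rank Displacements in Gaussian Schatten-$p$ Optimal Transport: A Threshold at $p=1/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten optimal transport seeks simple transport maps by penalizing the Schatten-$p$ norm of the barycentric displacement. We determine for which finite $p$ this penalty controls the rank of the displacement between centered, nondegenerate Gaussians whose covariances need not commute. Let $r$ be the least rank over all couplings, and let $\kappa$ be the condition number of the target covariance.

For $1/2<p<\infty$, in every dimension $d$ and with $\kappa$ arbitrarily close to one, we give pairs with $r=1$ whose minimizers have rank $d$ at every regularization strength. This failure persists for nearby discrete measures. For $p\le 1/2$, with the $p$th power of the quasi-norm as the penalty and sufficiently strong regularization, every local minimizer has rank at most $\kappa^{1/4}r$. For fixed $p<1/2$ its rank is also $O(r\log^2(e\kappa))$, and equals $r$ if $\kappa^{1/4}\tan\frac{\pi p}{4(1-p)}<1$. Examples show that this last condition has the right limit as $\kappa\to1$ and, for local minimizers, the right order as $\kappa\to\infty$.

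## 1 Introduction

An optimal transport (OT) map is easier to interpret when it moves points along only a few directions. Maunu (2025) proposed to find such maps by adding a Schatten-$p$ norm of the barycentric displacement to the transport cost. For the nuclear norm, he studied rank-one recovery in a symmetric clustered model and gave a closed form for Gaussians with commuting covariances. In that closed form, strong regularization yields the least possible rank. He left open both the noncommuting case and recovery with $p<1$ (his Appendix C.3 and Section 4.3).

We show that these two questions are linked. Without commutativity, the nuclear norm can return full rank when rank one is available. So can every finite exponent above $1/2$, including the nonconvex ones. Guarantees that do not depend on the dimension begin exactly at $p=1/2$.

### 1.1 Contributions

Consider centered, nondegenerate Gaussians on $\mathbb R^d$, with $r$ and $\kappa$ as in the abstract and regularization strength $\lambda$.

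- **Failure above $1/2$.** For $1/2<p<\infty$, no bound on the rank in terms of $r$ and $\kappa$ exists. There are nearly isotropic pairs with $r=1$ for which every local minimizer has rank $d$, for all $\lambda$. Global minimizers for nearby measures, including empirical ones, also have rank $d$.
- **Recovery at and below $1/2$.** For the penalty $\|\cdot\|_{S_p}^p$ and $\lambda$ above an explicit threshold, we prove the three rank guarantees in the abstract. They hold for all local minimizers and do not involve $d$.
- **Limits of recovery.** For every fixed $p$, global minimizers can have rank at least of order $\log\kappa/\log\log\kappa$ when $r=1$. At $p=1/2$ they can miss the rank $r$ for $\kappa$ arbitrarily close to one. For $9\kappa^{-1/4}\le p\le1/2$, local minimizers can miss it in dimension two.

### 1.2 Related Work

Structured displacements have also been obtained through elastic costs (Cuturi et al., 2023; Klein et al., 2024). Peyré (2026) studies spectral norms of the second moment of $Y-X$ itself, with a closed form for commuting Gaussians. With $p=2$ and the transport cost removed, our program becomes quadratic barycentric transport. Its Gaussian case is treated by Gozlan et al. (2025) and solved for general covariances by Alfonsi and Jourdain (2025). We know of no earlier rank guarantee for the Schatten displacement penalty with noncommuting covariances.

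Recovery by Schatten quasi-norms is usually proved for linear measurements under null space or restricted isometry conditions (Oymak et al., 2011; Yue and So, 2016). Our constraint is instead a quadratic matrix inequality. Zare et al. (2017) relate least rank to inertia in covariance completion, and Proposition 1 is an elementary analogue.

Several tools are borrowed.

- Krylov subspaces classically describe the range of solutions to Lyapunov equations, and Grasedyck (2004) approximates such solutions by quadrature.
- The square-root effect behind Theorem 3 is familiar from error bounds for matrix inequalities (Sturm, 2000).
- We obtain multipliers by the penalty method of McShane (1973), and interpolate as in the usual proof of the Heinz inequality.
- The exponent $1/2$ behaves as in Kato's (1961) theorem on fractional powers. Our endpoint example, like that of McIntosh (1972), uses the unboundedness of triangular truncation.

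### 1.3 Notation

The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_{S_p}$ is their $\ell_p$ norm or quasi-norm. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z_+$ for the positive part of a symmetric matrix $Z$. The 2-Wasserstein distance is $\mathcal W_2$.

### 1.4 Organization

Section 2 sets up the program. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Background

### 2.1 Schatten OT with a Displacement Penalty

Let $\pi$ be a coupling of two measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments. Its *barycentric displacement* is $D_\pi(x)=\mathbb E_\pi[Y\mid X=x]-x$. The singular values of $D_\pi$ are the square roots of the eigenvalues of $\mathbb E[D_\pi(X)D_\pi(X)^\top]$, and its rank is the rank of that matrix. For discrete measures, these are the singular values and rank of Maunu's weighted displacement matrix. The program is

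$$\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi\|X-Y\|^2+\lambda\|D_\pi\|_{S_p}^q,\qquad p,q>0,\quad\lambda\ge0. \tag{1}$$

### 2.2 The Gaussian Case

Let $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succ0$. Put $A=\Sigma_0^{1/2}$ and $\xi=A^{-1}X$. Every coupling defines $T=\mathbb E[Y\xi^\top]$ in the compact set

$$\mathcal T=\{T\in\mathbb R^{d\times d}:TT^\top\preceq\Sigma_1\}.$$

Each $T\in\mathcal T$ comes from exactly one Gaussian coupling. With $D=T-A$ and $N=\Sigma_1-TT^\top$, the program over Gaussian couplings is

$$\min_{T\in\mathcal T}\ F(T):=\operatorname{tr}N+\|D\|_F^2+\lambda\|D\|_{S_p}^q. \tag{2}$$

The first two terms are the transport cost, and their sum is $\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1-2\langle A,T\rangle$.

Restricting to Gaussian couplings loses nothing. The cost of any coupling depends only on $T$, and

$$\mathbb E[D_\pi D_\pi^\top]=DD^\top+\operatorname{Cov}\big(\mathbb E[Y\mid X]-T\xi\big).$$

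So every minimizer of (1) gives a minimizer of (2). When $\lambda>0$ and $p<\infty$, the last covariance vanishes at a minimizer.

Throughout, $\Delta=\Sigma_0-\Sigma_1$, and $\kappa=\|\Sigma_1\|\,\|\Sigma_1^{-1}\|$. Local minimizers are those of (2), and the *rank* of a minimizer is the rank of $D$.

## 3 Theory

### 3.1 General Structural Results

We first identify the best rank that any method could achieve.

**Proposition 1.** *The least rank $r$ of $D_\pi$ over all couplings of the two Gaussians is the number of positive eigenvalues of $\Delta$. A Gaussian coupling attains it.*

The next lemma replaces the KKT conditions. The constraint can be degenerate on the set of matrices of a given rank, so we do not assume that a multiplier exists. The matrices $E_1,E_2$ below stand for the products of a multiplier with $U$ and $TV$.

**Lemma 2.** *Let $q=p<\infty$ and $\lambda>0$, and let $T$ be a local minimizer of rank $k\ge1$. There is a compact SVD $D=UWV^\top$ such that, with*

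$$\Lambda=\tfrac{\lambda p}{2}W^{p-1},\qquad E_1=\Sigma_1^{-1}T(AU-V\Lambda),\qquad E_2=AV-U\Lambda,$$

*we have $NE_1=NE_2=0$, and the matrix*

$$\begin{pmatrix}P&C\\ C^\top&Q\end{pmatrix}:=\begin{pmatrix}U&TV\end{pmatrix}^{\!\top}\begin{pmatrix}E_1&E_2\end{pmatrix}$$

*is symmetric and positive semidefinite.*

### 3.2 Failure of Recovery when $p>1/2$

**Theorem 3.** *Let $1/2<p<\infty$, $q>0$ and $\lambda\ge0$, and suppose that $\Delta\succeq0$. At every local minimizer, the range of $D$ contains the range of*

$$\begin{pmatrix}\Delta&\Sigma_1\Delta&\cdots&\Sigma_1^{d-1}\Delta\end{pmatrix}.$$

*In particular, let $\Sigma_1$ be diagonal with distinct entries, and let $\Sigma_0=\Sigma_1+vv^\top$, where $v$ has no zero entry. Then $r=1$, but every local minimizer has rank $d$.*

Both covariances in this example can be arbitrarily close to the identity.

The proof rotates $T$ by a small angle $t$. If the range of $D$ is not invariant under $\Sigma_1$, some rotation gains order $|t|$ in the objective and creates new singular values of size only $O(t^2)$. Their price is $O(|t|^{2p})$, which is negligible when $p>1/2$.

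The failure is stable under perturbation of the measures.

**Corollary 4.** *Fix $1/2<p<\infty$, $q>0$, and the pair $\mu,\nu$ from the example in Theorem 3. There is $\delta>0$ with the following property. If $\mathcal W_2(\mu',\mu)\le\delta$ and $\mathcal W_2(\nu',\nu)\le\delta$, then for every $\lambda\ge0$, every minimizer of (1) for $\mu',\nu'$ has $s_d(D_\pi)\ge\delta$.*

For a discrete instance, draw $y_1,\dots,y_n$ independently from $\nu$ and set $x_i=y_i+\zeta_iv$, with independent standard normal $\zeta_i$. Matching $x_i$ to $y_i$ gives a rank-one displacement. Yet almost surely, for all large $n$, the entire regularization path between the empirical measures has rank $d$.

### 3.3 Recovery Theorems when $p\le1/2$

We measure the weakness of the regularization by the scale-invariant quantity

$$\eta=\frac{(2L)^{2-p}}{p\lambda},\qquad L=\max\{\|\Sigma_0\|,\|\Sigma_1\|\}^{1/2}.$$

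**Theorem 5.** *Let $0<p=q\le1/2$ and $\lambda>0$, and let $k$ be the rank of any local minimizer.*

1. *If $3\eta<\kappa^{-1/4}$, then $k\le r/(\kappa^{-1/4}-3\eta)$. Hence $k\le\kappa^{1/4}r$ for all sufficiently large $\lambda$.*
2. *If $p<1/2$ and $10\eta\le\kappa^{-1/2}$, then $k\le c\,r\log^2(e\kappa)/(1-2p)$, where $c$ is an absolute constant.*
3. *If $5\eta<\kappa^{-1/2}-\tan^2\frac{\pi p}{4(1-p)}$, then $k=r$.*

The proof uses Lemma 2 to build an analytic family of $k\times k$ matrices $J(z)$. The family is bounded on the strip $|\operatorname{Re}z|\le1/2$ and positive definite at $z=0$. At the point $z=p/(2(1-p))$, its symmetric part has at most $r$ eigenvalues above a small level. This point lies in the strip exactly when $p\le1/2$. The three conclusions then follow from a trace bound, a quadrature rule, and the Schwarz–Pick lemma.

### 3.4 Limits of the Recovery Theorems

No exponent removes the dependence on $\kappa$.

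**Theorem 6.** *Let $0<p\le\infty$, $d\ge2$ and $\rho\ge64$. Set*

$$\Sigma_0=\operatorname{diag}(\rho^2,\rho^4,\dots,\rho^{2d}),\qquad v_i=\sqrt{2\rho^{i}},\qquad \Sigma_1=\Sigma_0-vv^\top.$$

*Then $r=1$ and $\kappa\le2\rho^{2d}$. For all $q>0$ and $\lambda\ge0$, the global minimizers satisfy the following.*

1. *If $\rho>1024\,d^{4/\min(p,2)}$, their rank exceeds $d/2$.*
2. *As $\rho\to\infty$, all $d$ singular values of $D$ tend to $1$, uniformly in $q$, $\lambda$ and the minimizer.*

For fixed $p$, the first part gives rank at least of order $\log\kappa/\log\log\kappa$. Thus the second bound in Theorem 5 cannot be improved by much more than one logarithm. The second part shows that the effective rank $\|D\|_{S_1}/\|D\|$ used in Maunu's experiments can also approach $d$ when $r=1$.

We next test the exact recovery condition in Theorem 5. As $\kappa\to1$, it admits every $p<1/2$ when $\lambda$ is large. The endpoint cannot be included.

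**Theorem 7.** *Let $p=q=1/2$. For every $\kappa_0>1$, there is a Gaussian pair in some dimension, with $\kappa\le\kappa_0$, such that for every $\lambda\ge1$ every global minimizer has rank greater than $r$.*

As $\kappa\to\infty$, the condition admits $p$ up to $(4/\pi-o(1))\kappa^{-1/4}$. For local minimizers, this is optimal up to a constant factor.

**Theorem 8.** *Let $0<p=q\le1/2$. There is a Gaussian pair in $\mathbb R^2$, with $r=1$ and $\kappa\le(9/p)^4$, that has a local minimizer of rank two for every $\lambda\ge1$.*

### 3.5 Discussion

The results separate two guarantees for the penalty $\|\cdot\|_{S_p}^p$ with $p$ finite and $\lambda$ large.

- A rank bound depending only on $r$ and $\kappa$ holds if and only if $p\le1/2$.
- Exact recovery of the rank $r$ in all dimensions, for all $\kappa$ in some interval $[1,\kappa_0]$ with $\kappa_0>1$, holds if and only if $p<1/2$.

Some quantitative gaps remain. For fixed $p<1/2$ and $r=1$, the worst rank lies between the orders $\log\kappa/\log\log\kappa$ and $\log^2\kappa$. We do not know whether the factor $\kappa^{1/4}$ is needed at $p=1/2$. For global minimizers, exact recovery might hold for exponents larger than order $\kappa^{-1/4}$, although Theorem 6 with $d=2$ rules out exponents beyond order $1/\log\kappa$.

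Our positive results concern Gaussian marginals only. They do not bound the increase in transport cost or the time needed to find a local minimizer.

## 4 Conclusion

The low-rank behavior of the nuclear norm for commuting Gaussians does not extend to general Gaussians, even near the identity. Lowering the exponent slightly below one does not repair it. The exponent must be at most $1/2$, and in that range strong regularization controls the rank of every local minimizer, independently of the dimension.

## A Supplementary Proofs

We repeatedly use the identity

$$\Delta+N=AA^\top-TT^\top=DD^\top-DT^\top-TD^\top. \tag{3}$$

### A.1 Proof of Proposition 1

If $u^\top D_\pi=0$ almost surely, then $\mathbb E[u^\top Y\mid X]=u^\top X$, and Jensen's inequality gives $u^\top\Delta u\le0$. Such vectors form a subspace of dimension $d-\operatorname{rank}D_\pi$. So $\Delta$ has at most $\operatorname{rank}D_\pi$ positive eigenvalues.

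Conversely, write $A^{-1}\Sigma_1A^{-1}=O\operatorname{diag}(\beta_i)O^\top$ with $O$ orthogonal, and take

$$T=AO\operatorname{diag}\big(\min\{1,\sqrt{\beta_i}\}\big)O^\top\in\mathcal T.$$

The rank of $T-A$ is the number of $\beta_i<1$. By Sylvester's law of inertia, this is the number of positive eigenvalues of $\Delta$. ∎

### A.2 Proof of Lemma 2

Choose a closed Frobenius ball around $T$, of radius less than $s_k(D)$, in which $T$ minimizes $F$ over $\mathcal T$. The matrices $T'$ in this ball with $\operatorname{rank}(T'-A)=k$ form a compact set. Let $T_n$ minimize

$$F(T')+\|T'-T\|_F^2+\tfrac n2\big\|(T'T'^\top-\Sigma_1)_+\big\|_F^2$$

over this set, where the cost in $F$ is written as a constant minus $2\langle A,T'\rangle$. Comparison with $T$ shows that any limit point $T'$ is feasible and satisfies $F(T')+\|T'-T\|_F^2\le F(T)$. Hence $T_n\to T$.

Along a subsequence, the factors of compact SVDs $T_n-A=U_nW_nV_n^\top$ converge to those of an SVD $UWV^\top$ of $D$. Set

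$$H_n=n(T_nT_n^\top-\Sigma_1)_+,\qquad A_n=A-(T_n-T),\qquad \Lambda_n=\tfrac{\lambda p}2W_n^{p-1}.$$

The penalized objective is continuously differentiable on the manifold where $T'-A$ has rank $k$. For large $n$, stationarity says that $H_nT_n-A_n+U_n\Lambda_nV_n^\top$ is normal to this manifold. That is,

$$T_n^\top H_nU_n=A_n^\top U_n-V_n\Lambda_n,\qquad H_nT_nV_n=A_nV_n-U_n\Lambda_n.$$

The second equation gives $H_nT_nV_n\to E_2$.

Let $N_n=(\Sigma_1-T_nT_n^\top)_+$. Then $N_nH_n=0$ and $N_n\to N$, so

$$H_nU_n=(T_nT_n^\top+N_n)^{-1}T_n\,(T_n^\top H_nU_n)\to E_1.$$

Passing to the limit in $N_nH_nU_n=N_nH_nT_nV_n=0$ gives $NE_1=NE_2=0$. The block matrix in the lemma is the limit of the positive semidefinite matrices $(U_n\ \ T_nV_n)^\top H_n(U_n\ \ T_nV_n)$. ∎

### A.3 Proof of Theorem 3

The following calculation is also used for Theorem 7.

**Lemma 9.** *Suppose that $\Delta\succeq0$ and $T\in\mathcal T$, and that $D=UWV^\top$ has rank $0<k<d$. Complete $U,V$ to orthogonal matrices $(U\ U_\perp)$ and $(V\ V_\perp)$, and let $T_{ij}$ be the blocks of $T$ in these bases. Then*

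$$\Delta U_\perp=NU_\perp=0,\qquad T_{21}=0,\qquad U^\top\Sigma_1U_\perp=T_{12}T_{22}^\top,$$

$$\Psi:=U^\top(\Delta+N)U=W^2-T_{11}W-WT_{11}^\top.$$

*For any $y\in\mathbb R^{d-k}$ and $z\in\mathbb R^k$, there is a smooth curve $T(t)\in\mathcal T$ with $T(0)=T$, constant $N$, and $U^\top\dot T(0)V=T_{12}yz^\top$. The singular values of $T(t)-A$ satisfy*

$$s_{k+1}=\tfrac{t^2}2\|y\|\,\|T_{22}y\|\;z^\top W^{-1}\Psi W^{-1}z+O(|t|^3),\qquad s_j=O(|t|^3)\quad(j>k+1).$$

*Proof.* By (3), $U_\perp^\top(\Delta+N)U_\perp=0$. Both $\Delta$ and $N$ are positive semidefinite, so both annihilate $U_\perp$. Multiplying (3) by $U_\perp$ then gives $DT^\top U_\perp=0$, which means $T_{21}=0$. The other two identities follow from $\Sigma_1=TT^\top+N$ and (3).

Let $Z=yz^\top$, and let $\Omega$ be the skew matrix with blocks $\left(\begin{smallmatrix}0&-Z^\top\\ Z&0\end{smallmatrix}\right)$ in the basis $(V\ V_\perp)$. Take $T(t)=Te^{t\Omega}$, which preserves $TT^\top$. In our bases,

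$$T(t)-A=\begin{pmatrix}W+tT_{12}Z+O(t^2)&-tT_{11}Z^\top+O(t^2)\\ tT_{22}Z+O(t^2)&-\frac{t^2}2T_{22}ZZ^\top+O(|t|^3)\end{pmatrix}.$$

The Schur complement of the upper left block is

$$t^2\,T_{22}Z\big(W^{-1}T_{11}-\tfrac12I\big)Z^\top+O(|t|^3)=-\tfrac{t^2}{2}\big(z^\top W^{-1}\Psi W^{-1}z\big)\,T_{22}yy^\top+O(|t|^3).$$

Block elimination multiplies $T(t)-A$ on each side by $I+O(t)$. So the $d-k$ smallest singular values agree with those of the Schur complement up to factors $1+O(t)$. ∎

*Proof of Theorem 3.* For use in Corollary 4, we treat the more general objective

$$F_{\alpha,\beta}=\alpha\big(\operatorname{tr}N+\|D\|_F^2\big)+\beta\|D\|_{S_p}^q,\qquad \alpha,\beta\ge0,\quad \alpha+\beta>0.$$

If $D$ has rank $d$, there is nothing to prove. If $D=0$, then (3) forces $\Delta=0$. Otherwise, take a curve from Lemma 9.

The top $k$ singular values are separated from the rest. So the sum of their $p$th powers is smooth near $D$, with gradient $pUW^{p-1}V^\top$ at $D$. The remaining singular values contribute $O(|t|^{2p})=o(t)$. Hence

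$$F_{\alpha,\beta}(T(t))-F_{\alpha,\beta}(T)=t\,z^\top\big(2\alpha W+\beta q\|D\|_{S_p}^{q-p}W^{p-1}\big)T_{12}\,y+o(t).$$

The matrix in parentheses is positive definite, and $y$, $z$ and the sign of $t$ are arbitrary. Local minimality therefore forces $T_{12}=0$, and so $U^\top\Sigma_1U_\perp=0$.

Thus the range of $D$ is invariant under $\Sigma_1$. It contains the range of $\Delta$ because $\Delta U_\perp=0$. This proves the first claim. In the example, $v,\Sigma_1v,\dots,\Sigma_1^{d-1}v$ are independent by the Vandermonde determinant. ∎

### A.4 Proof of Corollary 4

Suppose the claim fails. Then there are $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\mathcal W_2$, strengths $\lambda_n$, and minimizers $\pi_n$ with $s_d(D_{\pi_n})\to0$. Divide the $n$th objective by $1+\lambda_n$, and call its minimum $f_n$. Along a subsequence, $(1,\lambda_n)/(1+\lambda_n)\to(\alpha,\beta)$.

**Step 1: Lower bound.** Let $(X_n,Y_n)\sim\pi_n$. By gluing, form a Markov chain $X,X_n,Y_n,Y$ whose outer links are optimal couplings with $X\sim\mu$ and $Y\sim\nu$. Pass to a subsequence on which $T_n=\mathbb E[Y\xi^\top]$ converges to some $T\in\mathcal T$.

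The cost of $\pi_n$ converges to that of $T$. By conditional independence,

$$\mathbb E[D_{\pi_n}(X_n)\xi^\top]=\mathbb E[(Y_n-X_n)\xi^\top]\to T-A.$$

By Bessel's inequality, the singular values of the left side are at most those of $D_{\pi_n}$. Thus $s_d(T-A)=0$ and $F_{\alpha,\beta}(T)\le\liminf f_n$.

**Step 2: Upper bound.** Given $T'\in\mathcal T$, let $(X,Y)$ be its Gaussian coupling. Form a chain $X_n,X,Y,Y_n$ with optimal outer links. The displacement of $(X_n,Y_n)$ is $\mathbb E[(T'-A)\xi\mid X_n]+o(1)$ in $L^2$. By Jensen's inequality, its singular values are at most those of $T'-A$ plus $o(1)$. The costs converge, so $\limsup f_n\le F_{\alpha,\beta}(T')$.

Therefore $T$ minimizes $F_{\alpha,\beta}$ and $T-A$ is singular. This contradicts Section A.3. ∎

### A.5 Proof of Theorem 5

We may assume $k\ge1$. Each hypothesis implies $\eta<1/3$. We use the matrices of Lemma 2, and write $\Xi=U^\top AV$, so that $C=\Xi-\Lambda$. Since $\|W\|\le2L$, we have $\|A\|\,\|\Lambda^{-1}\|\le\eta$.

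**Step 1: A bounded analytic family.** Because $TT^\top\preceq\Sigma_1$, we have $\|T\|\le\|\Sigma_1\|^{1/2}$ and $\|\Sigma_1^{-1}T\|\le\|\Sigma_1^{-1}\|^{1/2}$. The definitions of $P$ and $Q$ then give

$$\|P\Lambda^{-1}\|\le m_P:=(1+\eta)\|\Sigma_1^{-1}\|^{1/2},\qquad \|Q\Lambda^{-1}\|\le m_Q:=(1+\eta)\|\Sigma_1\|^{1/2}.$$

For $Z\in\{P,Q\}$, define

$$\widetilde Z=\Lambda^{-1/2}Z\Lambda^{-1/2},\qquad J_Z(z)=\Lambda^{-z}\widetilde Z\Lambda^{z}.$$

On the lines $\operatorname{Re}z=\pm1/2$, the matrix $J_Z(z)$ is unitarily similar to $Z\Lambda^{-1}$ or its transpose. Hadamard's three-lines theorem yields

$$\|J_Z(z)\|\le m_Z\qquad\text{for }|\operatorname{Re}z|\le1/2. \tag{4}$$

**Step 2: Positivity at the center.** We have $\|\Lambda^{-1/2}C\Lambda^{-1/2}+I\|\le\eta$. The Cauchy–Schwarz inequality for the block matrix in Lemma 2 gives, for every complex unit vector $x$,

$$(x^*\widetilde Px)(x^*\widetilde Qx)\ge(1-\eta)^2. \tag{5}$$

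Now $\|\widetilde Q\|\le m_Q$ by (4), and $m_Pm_Q=(1+\eta)^2\kappa^{1/2}$. Therefore

$$\widetilde P/m_P\succeq\Big(\frac{1-\eta}{1+\eta}\Big)^2\kappa^{-1/2}I\succeq(\kappa^{-1/2}-4\eta)I. \tag{6}$$

**Step 3: Counting eigenvalues.** Set $\theta=p/(2(1-p))\in(0,1/2]$ and

$$S_Z=\tfrac12\big(J_Z(\theta)+J_Z(\theta)^\top\big)=\tfrac12\big(J_Z(\theta)+J_Z(-\theta)\big).$$

We claim that

$$S_Z\text{ has at most }r\text{ eigenvalues greater than }\eta m_Z. \tag{7}$$

Since $NE_1=NE_2=0$, identity (3) gives

$$E_1^\top\Delta E_1=PW^2P-CWP-PWC^\top,$$

$$E_2^\top\Delta E_2=C^\top W^2C-C^\top WQ-QWC.$$

The first term in each line is positive semidefinite.

Let $\Gamma=\Lambda W^{1/2}$. The diagonal matrix $(\Lambda W)^{1/2}$ is a scalar multiple of $\Lambda^{-\theta}$. Hence

$$\Gamma^{-1}(\Lambda WZ)\Gamma^{-1}=J_Z(\theta),\qquad \Gamma^{-1}(\Xi WZ)\Gamma^{-1}=\Gamma^{-1}\Xi W^{1/2}J_Z(\theta).$$

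As $p\le1/2$, the matrix $\Gamma^{-1}=\frac2{\lambda p}W^{1/2-p}$ satisfies $\|\Gamma^{-1}\|\,\|\Xi\|\,\|W^{1/2}\|\le\eta$. The same calculation applies with $\Xi^\top$ in place of $\Xi$. Thus, for $(E,Z)=(E_1,P)$ and $(E_2,Q)$,

$$\Gamma^{-1}E^\top\Delta E\,\Gamma^{-1}\succeq2\,(S_Z-\eta m_ZI).$$

The left side has at most $r$ positive eigenvalues, which proves (7).

**Step 4: Proof of part 1.** By (4) and (7),

$$\operatorname{tr}\widetilde Z=\operatorname{tr}S_Z\le m_Z(r+k\eta).$$

Apply (5) to the coordinate vectors, take square roots, and sum. This gives

$$k(1-\eta)\le\big(\operatorname{tr}\widetilde P\,\operatorname{tr}\widetilde Q\big)^{1/2}\le(1+\eta)\kappa^{1/4}(r+k\eta).$$

Since $(1-\eta)/(1+\eta)\ge1-2\eta$, we obtain $k(\kappa^{-1/4}-3\eta)\le r$. The statement for large $\lambda$ follows because $k$ is an integer.

**Step 5: Proof of part 2.** We use Theorem 5.1 of Trefethen and Weideman (2014). It states that if $f$ is analytic on $|\operatorname{Im}t|<\delta$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $m$ on each horizontal line, then

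$$\Big|h\sum_{j\in\mathbb Z}f(jh)-\int_{\mathbb R}f\Big|\le\frac{2m}{e^{2\pi\delta/h}-1}\qquad\text{for all }h>0.$$

For a complex unit vector $x$, let

$$u(t)=\frac{x^*\Lambda^{-it}S_P\Lambda^{it}x}{m_P},\qquad \phi(t)=\frac1{2\theta}\operatorname{sech}\frac{\pi t}{2\theta}.$$

The function $\phi$ is a probability density with Fourier transform $\operatorname{sech}(\theta\,\cdot)$. The entries of $S_P$ are $\cosh\big(\theta\log(\Lambda_{aa}/\Lambda_{bb})\big)\widetilde P_{ab}$. Hence $\int\phi u=x^*\widetilde Px/m_P$.

Take $\delta=\min\{\theta/2,\,1/2-\theta\}$. On $|\operatorname{Im}t|<\delta$ we have $|\phi(t)|\le\sqrt2\,\phi(\operatorname{Re}t)$. We also have $|u|\le1$ there by (4), since $2m_Pu(t)=x^*(J_P(\theta+it)+J_P(-\theta+it))x$.

Put $\varepsilon=\kappa^{-1/2}/10$, so that $\eta\le\varepsilon$, and define $h$ and $n$ by

$$e^{2\pi\delta/h}=1+\frac{2\sqrt2}\varepsilon,\qquad n=\Big\lceil\frac{2\theta}{\pi h}\log\frac2\varepsilon\Big\rceil.$$

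The quadrature errors for $\phi u$ and for $\phi$ are then at most $\varepsilon$. Moreover,

$$h\sum_{|j|>n}\phi(jh)\le\tfrac4\pi e^{-\pi nh/(2\theta)}\le\varepsilon.$$

Suppose that $k>(2n+1)r$. By (7), we can choose $x$ so that, for all $|j|\le n$, the vector $\Lambda^{ijh}x$ is orthogonal to the eigenvectors of $S_P$ with eigenvalue above $\eta m_P$. Then $u(jh)\le\eta$ for these $j$. With (6), this gives the contradiction

$$6\varepsilon\le\int\phi u\le\eta(1+\varepsilon)+2\varepsilon<4\varepsilon.$$

So $k\le(2n+1)r$. Finally, $\theta/\delta\le2/(1-2p)$ shows that $n=O\big(\log^2(e\kappa)/(1-2p)\big)$.

**Step 6: Proof of part 3.** The hypothesis implies $\theta<1/2$. For a real unit vector $x$, the function $g(z)=x^\top J_P(z)x/m_P$ is even and is bounded by one on the strip.

The odd map $z\mapsto\tan(\pi z/2)$ sends the open strip conformally onto the unit disc. So $g(z)=f(\tan^2(\pi z/2))$, where $f$ is analytic on the disc and $|f|\le1$.

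Let $\tau=\tan^2(\pi\theta/2)$. By (6) and the hypothesis, $g(0)\ge\kappa^{-1/2}-4\eta>\tau+\eta$. Since $g(\theta)$ is real, the Schwarz–Pick lemma gives

$$\frac{x^\top S_Px}{m_P}=g(\theta)\ge\frac{g(0)-\tau}{1-\tau g(0)}>\eta.$$

Thus all $k$ eigenvalues of $S_P$ exceed $\eta m_P$, and (7) gives $k\le r$. Proposition 1 gives $k\ge r$. ∎

### A.6 Proof of Theorem 6

Write $\sigma_i=\rho^i$, so that $A=\operatorname{diag}(\sigma_i)$. Since $v^\top A^{-2}v\le2/(\rho-1)\le1/2$, we have $\Sigma_0/2\preceq\Sigma_1\preceq\Sigma_0$. This gives the bound on $\kappa$, and $\Delta=vv^\top$ gives $r=1$.

**Step 1: Minimizers are bounded.** The integral formula for the square root and the Sherman–Morrison formula give

$$A-\Sigma_1^{1/2}=\frac2\pi\int_0^\infty\frac{t^2\,(A^2+t^2)^{-1}vv^\top(A^2+t^2)^{-1}}{1-v^\top(A^2+t^2)^{-1}v}\,dt.$$

Without the denominator, the right side has entries $v_iv_j/(\sigma_i+\sigma_j)$. These equal $1$ on the diagonal and are at most $2\rho^{-|i-j|/2}$ off it. Bounding row sums, we get

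$$\|A-\Sigma_1^{1/2}\|\le\omega_\rho:=\frac{1+4/(\sqrt\rho-1)}{1-2/(\rho-1)}\le2.$$

The matrix $T=\Sigma_1^{1/2}$ is feasible and has $N=0$. So the displacement $D$ of a global minimizer is no larger than $\Sigma_1^{1/2}-A$ in at least one of $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. With $\ell=\min(p,2)$, the power mean inequality gives

$$\Big(\frac1d\sum_is_i(D)^\ell\Big)^{1/\ell}\le\omega_\rho,\qquad\text{and so}\qquad\|D\|\le2d^{1/\ell}. \tag{8}$$

**Step 2: Feasible displacements are nearly triangular.** Expanding $TT^\top=(A+D)(A+D)^\top$ shows that

$$G:=-DA-AD^\top=vv^\top+N+DD^\top\succeq vv^\top.$$

The diagonal entries give $D_{ii}\le-1$. Positive semidefiniteness gives $|G_{ij}|\le2\|D\|\sqrt{\sigma_i\sigma_j}$. As $G_{ij}=-\sigma_jD_{ij}-\sigma_iD_{ji}$, it follows that

$$|D_{ij}|\le3\|D\|\rho^{-(j-i)/2}\qquad\text{for }j>i.$$

Summing over superdiagonals, the strictly upper triangular part of $D$ has norm at most $\varepsilon:=4\|D\|/\sqrt\rho\le\|D\|$. The remaining lower triangular part has determinant at least one in absolute value. Weyl's inequality therefore gives

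$$\prod_{i=1}^d\big(s_i(D)+\varepsilon\big)\ge1. \tag{9}$$

**Step 3: Conclusion.** If $\operatorname{rank}D\le d/2$, then (8) and (9) give $1\le(\|D\|+\varepsilon)\varepsilon\le32d^{2/\ell}/\sqrt\rho$. This proves part 1.

As $\rho\to\infty$, we have $\varepsilon\to0$ and $\omega_\rho\to1$. Any limit of the vector of singular values has geometric mean at least one, by (9), and power mean at most one, by (8). All its entries must then equal one. This proves part 2. ∎

### A.7 Proof of Theorem 7

Let $\Omega_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

**Step 1: A nearly orthogonal triangular matrix.** Let $Z_0$ be the $n\times n$ matrix with entries $1/(j-i)$ for $j>i$ and zeros elsewhere. Hilbert's inequality gives $\|Z_0-Z_0^\top\|\le\pi$. Testing on the all-ones vector shows that $\|Z_0+Z_0^\top\|\to\infty$.

The matrix $Z=c_nZ_0\otimes\Omega_0$ is strictly upper triangular, of size $m=2n$. Its symmetric and skew parts are

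$$\tfrac{c_n}2(Z_0-Z_0^\top)\otimes\Omega_0\qquad\text{and}\qquad K=\tfrac{c_n}2(Z_0+Z_0^\top)\otimes\Omega_0.$$

Choose $c_n>0$ so that $\|K\|=\pi$. Then $c_n\to0$, and so $\|e^Z-e^K\|\to0$. The matrix $e^K$ is orthogonal and has eigenvalue $-1$.

Hence, for large $n$, the matrix $R_0=e^Z$ is upper triangular with unit diagonal, $R_0R_0^\top$ is as close to $I$ as we wish, and $R_0+R_0^\top$ has a negative eigenvalue.

**Step 2: The instance.** In dimension $2m$, set

$$\Sigma_1=\begin{pmatrix}R_0R_0^\top+\delta^2I&\delta I\\ \delta I&I\end{pmatrix},\qquad \Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m,0,\dots,0).$$

Fix $n$ large and $\delta>0$ small, so that $\kappa\le\kappa_0$. Here $r=m$.

If the theorem fails, then along a sequence $\varepsilon\to0$ there are strengths $\lambda\ge1$ and global minimizers of rank $m$. Comparison with $T=\Sigma_1^{1/2}$, as in Section A.6, shows that $D\to0$. Take the SVD from Lemma 2, with $W=\operatorname{diag}(w_1,\dots,w_m)$ in decreasing order. Then $\Lambda=\frac\lambda4W^{-1/2}$ and $\Lambda^{-1}\to0$.

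By Lemma 9, the range of $D$ is the range of $\Delta$. So we may write $U=\binom O0$ and $U_\perp=\binom0I$ with $O$ orthogonal. We have $NU_\perp=0$ and $NE_2=0$, and $U^\top E_2=U^\top AV-\Lambda$ is invertible for small $\varepsilon$. Together these force $N=0$.

Now compare blocks in $TT^\top=\Sigma_1$, and put $R=-T_{11}$. We find that $T_{22}$ and $T_{12}/\delta$ are orthogonal, and that

$$RR^\top=O^\top R_0R_0^\top O,\qquad \Psi=O^\top\operatorname{diag}(\varepsilon^i)\,O=W^2+RW+WR^\top. \tag{10}$$

**Step 3: Optimality makes $\Psi$ and $W$ comparable.** Let

$$M=W+\Lambda=\tfrac\lambda4W^{-1/2}\Theta,\qquad\Theta=I+\tfrac4\lambda W^{3/2}\to I.$$

Along a curve from Lemma 9 with $\|y\|=1$,

$$F(T(t))-F(T)=2t\,z^\top MT_{12}y+\lambda|t|\big(\tfrac12z^\top W^{-1}\Psi W^{-1}z\big)^{1/2}+o(t).$$

This must be nonnegative. We can choose $y$ so that $z^\top MT_{12}y=\delta\|Mz\|\ge\frac{\delta\lambda}4\|W^{-1/2}z\|$. Taking $t<0$ gives

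$$\Psi\succeq\tfrac{\delta^2}2W. \tag{11}$$

Next, $Q=V^\top T^\top TV+R^\top M$ is symmetric by Lemma 2, so $MR=R^\top M$. This can be rewritten as $W^{-1/2}RW^{1/2}=\Theta^{-1}R^\top\Theta$. As $R$ is bounded, (10) yields

$$W^{-1/2}\Psi W^{-1/2}=R+R^\top+o(1). \tag{12}$$

In particular, $\Psi\preceq c'W$ for a constant $c'$ that does not depend on $\varepsilon$.

**Step 4: The limit.** The two-sided bound on $\Psi$ shows that $w_j$ is of exact order $\varepsilon^j$. It also gives $O_{ij}^2\varepsilon^i\le\Psi_{jj}\le c'w_j$, so $O_{ij}\to0$ for $i<j$. A triangular orthogonal matrix is diagonal. After passing to a subsequence and changing signs of pairs of singular vectors, we may assume that $O\to I$ and $R\to R_\infty$.

For $j>i$, the symmetry of $MR$ gives $R_{ji}=(M_{ii}/M_{jj})R_{ij}\to0$. So $R_\infty$ is upper triangular. By (10)–(12),

$$R_\infty R_\infty^\top=R_0R_0^\top,\qquad R_\infty+R_\infty^\top\succeq\tfrac{\delta^2}2I.$$

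Thus $R_0^{-1}R_\infty$ is orthogonal and upper triangular with positive diagonal, and so $R_\infty=R_0$. But $R_0+R_0^\top$ has a negative eigenvalue, a contradiction. ∎

### A.8 Proof of Theorem 8

Let $b=8/p$ and $\Delta_0=\operatorname{diag}(1,0)$, and keep $\Omega_0$ from Section A.7. Set

$$\Sigma_1^{-1}=\begin{pmatrix}1&-b\\-b&1+b^2\end{pmatrix},\qquad B=\Sigma_1^{1/2},\qquad \Sigma_0=\Sigma_1+\varepsilon\Delta_0.$$

Then $r=1$ and $\det\Sigma_1=1$, so $\kappa\le(2+b^2)^2\le(9/p)^4$.

**Step 1: The limiting problem.** By polar decomposition, a neighborhood of $B$ in $\mathcal T$ is parametrized by

$$T=(\Sigma_1-\varepsilon N')^{1/2}e^{\varepsilon\beta\Omega_0},\qquad N'\succeq0,\quad\beta\in\mathbb R.$$

As $\varepsilon\to0$, the matrix $D/\varepsilon$ converges, uniformly on bounded sets, to an affine function $D_1$ of $(N',\beta)$ with $D_1B+BD_1^\top=-(\Delta_0+N')$. Hence

$$D_1=-\tfrac12(\Delta_0+N'+\omega\Omega_0)B^{-1}.$$

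Since $B\Omega_0B=\Omega_0$, the scalar $\omega$ equals $-2\beta$ plus an affine function of $N'$. So we may use $(N',\omega)$ as coordinates.

The transport cost is $O(\varepsilon)$. Therefore $2^pF/(\lambda\varepsilon^p)$ converges, uniformly on bounded sets and in $\lambda\ge1$, to

$$g(N',\omega)=\big\|(\Delta_0+N'+\omega\Omega_0)B^{-1}\big\|_{S_p}^p.$$

It suffices to find a strict local minimizer of $g$ at which the matrix inside the norm is invertible. Indeed, for small $\varepsilon$, uniform convergence then gives a local minimizer of $F$ in any prescribed neighborhood, and it has rank two.

**Step 2: A local minimum in $\omega$.** For $\omega>0$, the matrix $M=(\Delta_0+\omega\Omega_0)B^{-1}$ has

$$\det M=\omega^2,\qquad\|M\|_F^2=(1-b\omega)^2+2\omega^2.$$

Its singular values are therefore $\omega e^{\pm\tau}$, where $1/\omega=b+2\sinh\tau$. So

$$g(0,\omega)=2(b+2\sinh\tau)^{-p}\cosh(p\tau).$$

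The value at $\tau=-1$ exceeds the value at $\tau=0$. So does the value at $\tau=1$, because

$$\log\cosh p\ge p^2/3>2p\sinh(1)/b.$$

The function is analytic and nonconstant, so it has a strict local minimum at some $\tau\in(-1,1)$. Call the corresponding point $\omega^\star$.

**Step 3: Slack does not help.** Near $(0,\omega^\star)$ the function $g$ is smooth. At that point, its derivative in a direction $(N',\dot\omega)$ is $p\langle H,N'+\dot\omega\Omega_0\rangle$, where

$$H=(MM^\top)^{p/2-1}MB^{-1}.$$

Stationarity in $\omega$ gives $\langle H,\Omega_0\rangle=0$, so $H$ is symmetric. Also $\det H>0$, and

$$H_{11}=\langle H,\Delta_0+\omega^\star\Omega_0\rangle=\|M\|_{S_p}^p>0.$$

Hence $H\succ0$. It follows that $g(N',\omega)\ge g(0,\omega)+c'\operatorname{tr}N'$ near $(0,\omega^\star)$, for $N'\succeq0$ and some $c'>0$. Thus $(0,\omega^\star)$ is a strict local minimizer of $g$, and $M$ is invertible there. ∎
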